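\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\T}{\intercal}
\newcommand{\cT}{\mathcal T}
\newcommand{\cR}{\mathcal R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Converse Policy Gradient Bounds in Multitask LQR:\\
\large Gradient Heterogeneity Is Equivalent to a Parameter Distance\\
for Well-Conditioned Multi-Input Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when two linear quadratic regulation (LQR) tasks have similar policy gradients. Analyses of multitask LQR bound the gradient gap from above, through either parameter deviations or closed-loop bisimulation functions. We prove a converse. For well-conditioned tasks with at least two inputs, the largest gradient gap on a ball of uniformly stabilizing gains is equivalent to an explicit distance between the tasks. In particular, similar gradients force the system matrices to be close up to a common sign. No controllability is needed, and the constants depend on the conditioning and the radius but not on the dimensions. They are polynomial when the ball is centered at the optimal gain of one task. In that setting, we also show that training on one task in place of the other loses at least the squared distance, up to a polynomial factor, once a suitable companion task is present. Finally, for positive definite weights and initial covariances, we classify all pairs of tasks with identical gradient fields. The classification covers a single input, where a time-reversal symmetry makes the converse fail.
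\end{abstract}

\section{Introduction}
Multitask reinforcement learning seeks one policy that serves several tasks. In multitask linear quadratic regulation (LQR), a shared gain $K$ is trained by policy gradient on the average of $N$ costs $J^{(1)},\dots,J^{(N)}$. Task-specific guarantees for this method are expressed through the gradient gaps:
\begin{equation}\label{eq:gij}
g_{ij}(K):=\norm{\nabla J^{(i)}(K)-\nabla J^{(j)}(K)}_F,
\end{equation}
which are required to be small on a set containing the iterates. These gaps were first bounded by distances between task parameters \cite{wang,meta,async}. Stamouli, Toso, Tsiamis, Pappas, and Anderson \cite{source} argued that such bounds miss closed-loop similarity, and replaced them with bisimulation-based measures.

Their proposal raises a basic question: \emph{which tasks are similar in this sense?} If distant plants could have nearly the same gradient field, closed-loop measures would extend the theory to new families of tasks. This is plausible, since the cost is a single number that sums over all times and initial states, and many modes may be barely controllable. Upper bounds cannot decide the question.

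In this paper, we answer it through a distance $\delta$ that compares the plants up to sign, the optimal gains, and one Kronecker product. All weights and initial covariances are positive definite. Our contributions are as follows:
\begin{itemize}
\item For well-conditioned tasks (Definition~\ref{def:regular}) with at least two inputs, the largest gradient gap in spectral norm on a ball of uniformly stabilizing gains lies between two multiples of $\delta$ (Theorem~\ref{thm:main}). The constants are dimension-free, and polynomial for balls centered at a task optimum. The plants may be uncontrollable, and the input matrices may have rank one.
\item For such tasks, gradient similarity on one small ball implies gradient similarity at every gain whose value matrices are bounded, with only a constant-factor loss (Corollary~\ref{cor:global}).
\item In all dimensions, we classify the pairs of tasks whose gradients agree on an open set (Theorem~\ref{thm:exact}). This shows that the requirement of two inputs in Theorem~\ref{thm:main} is necessary.
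\item The distance also governs performance. For every well-conditioned multi-input pair in which the optimal gain of one task uniformly stabilizes the other, there is a companion task in whose presence substituting the second task for the first loses at least a multiple of $\delta^2$ (Theorem~\ref{thm:subst}).
\end{itemize}
The proofs are collected in Appendix~\ref{app}. We first review the closest earlier work.

\smallskip\noindent\textbf{Policy Gradient Methods.}
The single-task theory is due to \cite{fazel}. Upper bounds on \eqref{eq:gij} drive the analyses of federated, meta-learning, and multitask LQR \cite{wang,meta,async,source}, and gradient heterogeneity plays the same role in multitask LQG \cite{lqg}. The upper bound in Theorem~\ref{thm:main} is a perturbation estimate of the kind found in \cite{wang,meta,async}. The new part is the lower bound, which holds for each pair of tasks; we know of no earlier bound of this type. Global convergence for the average cost is proved in \cite{dr,drfir} for plants that are close in open loop, and both papers ask whether this assumption can be relaxed. For the tasks we consider, assuming uniform gradient similarity instead relaxes it only by a sign and a constant factor.

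\smallskip\noindent\textbf{Equivalence of Systems and Objectives.}
Bisimulation compares output trajectories \cite{schaft,girard}, and the $\nu$-gap metric has converse theorems for robust stability \cite{vinnicombe}. Neither involves a task objective. Changes of the objective that preserve optimal behavior are studied in inverse optimal control \cite{kalman} and reward shaping \cite{ng,skalse}. Value equivalence \cite{grimm} compares models through their Bellman operators, and inverse LQR with unknown dynamics \cite{yu} uses state and input trajectories. Here only the gradient of a scalar cost is compared, while the plant, the weights, and the initial covariance may all differ.

\smallskip\noindent\textbf{Notation.}
We write $\norm{\cdot}$ for the Euclidean or spectral norm, $\norm{\cdot}_F$ for the Frobenius norm, and $\langle U,V\rangle=\tr(U^\T V)$. For real vectors, $u\odot v:=uv^\T+vu^\T$. Its eigenvalues include one of modulus $|u^\T v|+\norm u\norm v$, so:
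\begin{equation}\label{eq:odot}
\norm{u}\norm{v}\le\norm{u\odot v}\le2\norm{u}\norm{v}.
\end{equation}
The letter $a$ denotes a sufficiently large universal exponent.

\section{Problem Formulation}
A task $\cT=(A,B,Q,R,\Sigma_0)$ consists of a stabilizable system $x_{t+1}=Ax_t+Bu_t$, with $x_t\in\mathbb R^{d_x}$ and $u_t\in\mathbb R^{d_u}$, weights $Q,R\succ0$, and an initial covariance $\Sigma_0\succ0$. For a stabilizing gain $K$, set $A_K=A-BK$ and define $P_K$ and $\Sigma_K$ by:
\[
P_K=A_K^\T P_KA_K+Q+K^\T RK,\qquad \Sigma_K=A_K\Sigma_KA_K^\T+\Sigma_0 .
\]
The cost of $u_t=-Kx_t$ is $J(K)=\tr(P_K\Sigma_0)$, and it is infinite for all other gains. By \cite{fazel}:
\[
\nabla J(K)=E_K\Sigma_K,\qquad E_K=2(H_KK-B^\T P_KA),\qquad H_K=R+B^\T P_KB .
\]
Let $K_\star$ be the optimal gain of the task, and abbreviate:
\[
P_\star=P_{K_\star},\qquad H=H_{K_\star},\qquad F=A_{K_\star},\qquad X=\Sigma_{K_\star}.
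\]
Heterogeneity is a pairwise notion, so we fix two tasks $\cT=\cT^{(i)}$ and $\cT'=\cT^{(j)}$ of the same dimensions. Primes mark the quantities of the second task. We study:
\[
g(K_0,r):=\sup_{\norm{K-K_0}\le r}\norm{\nabla J(K)-\nabla J'(K)}.
\]
The supremum of \eqref{eq:gij} over the same ball lies between $g(K_0,r)$ and $\sqrt{d_u}\,g(K_0,r)$. Our lower bounds therefore apply to it without change.

\begin{definition}[Regular Tasks and Admissible Gains]\label{def:regular}
Let $\kappa\ge2$. A task is \emph{$\kappa$-regular} if $\norm A\le\kappa$, $\kappa^{-1}\le\norm B\le\kappa$, $\norm{P_\star}\le\kappa$, and the eigenvalues of $Q,R,\Sigma_0$ lie in $[\kappa^{-1},\kappa]$. A gain is \emph{$\kappa$-admissible} if it is stabilizing and $\norm{P_K}\le\kappa$. We set $r_\kappa=1/(4\kappa^4)$.
\end{definition}

Only the largest singular value of $B$ is bounded below, and every task with $B\ne0$ is regular for some $\kappa$. All gains within $r_\kappa$ of an admissible gain are stabilizing (Lemma~\ref{lem:basic}).

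\subsection{Limitations of Existing Heterogeneity Bounds}
Neither existing measure characterizes \eqref{eq:gij}. Parameter deviations are positive for the plants $(A,B)$ and $(-A,-B)$, although their costs coincide. The measure $b_{ij}(K)$ of \cite{source} also bounds $\norm{\nabla J^{(i)}(K)+\nabla J^{(j)}(K)}_F$, as one sees by conjugating its matrix variable with $\diag(I,-I)$. It is thus positive for two copies of one task at every suboptimal gain. In the other direction, agreement at a single gain says little about the tasks.

\begin{example}[Agreement at One Gain]\label{ex:point}
Let $d_x=1$, $d_u=2$, $A=A'=0$, and $Q=Q'=\Sigma_0=\Sigma_0'=1$. Take $B=[1\;\,0]$, $R=\diag(4,1)$, $B'=[2\;\,0]$, and $R'=I$. For $K=(k_1,k_2)^\T$:
\[
J(K)=1+\frac{5k_1^2+k_2^2}{1-k_1^2},\qquad J'(K)=1+\frac{5k_1^2+k_2^2}{1-4k_1^2}.
\]
The costs agree to third order at their common optimum $K=0$, so $g(0,r)=O(r^3)$.
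\end{example}

\subsection{Toward a Complete Measure of Task Heterogeneity}
We seek a quantity that is computable from the task data and bounds $g(K_0,r)$ from both sides. It must ignore every change of the task that the gradient ignores, and detect all others at a linear rate. Section~\ref{sec:distance} defines this quantity and gives the main tool for its analysis. Section~\ref{sec:bounds} states the resulting bounds.

\section{Task Heterogeneity Modulo Symmetries}\label{sec:distance}
\subsection{A Distance Between Tasks}
With $x_+=Ax+Bu$, the Riccati equation is equivalent to:
\begin{equation}\label{eq:square}
x^\T Qx+u^\T Ru=(u+K_\star x)^\T H(u+K_\star x)+x^\T P_\star x-x_+^\T P_\star x_+ .
\end{equation}
For a stabilizing gain $K=K_\star+\Delta$, summation along trajectories yields:
\begin{gather}
P_K-P_\star=\sum_{t\ge0}(A_K^t)^\T\Delta^\T H\Delta A_K^t,\qquad J(K)-J(K_\star)=\tr(H\Delta\Sigma_K\Delta^\T),\label{eq:regret}\\
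\nabla J(K)=2\big(H\Delta-B^\T(P_K-P_\star)A_K\big)\Sigma_K .\label{eq:grad}
\end{gather}

\begin{definition}[Task Distance]
The distance between $\cT$ and $\cT'$ is:
\begin{equation}\label{eq:delta}
\delta:=\min_{s=\pm1}\big\lVert[A\;\,B]-s[A'\;\,B']\big\rVert+\norm{K_\star-K_\star'}+\norm{H\otimes\Sigma_0-H'\otimes\Sigma_0'}.
\end{equation}
\end{definition}

This is a pseudometric, and computing it requires one Riccati equation per task. By \eqref{eq:square} and \eqref{eq:regret}, it vanishes exactly when the tasks are related by the following operations:
\begin{itemize}
\item the \emph{sign flip} $(A,B)\mapsto(-A,-B)$;
\item a \emph{rescaling} $(Q,R,\Sigma_0)\mapsto(Q/c,R/c,c\Sigma_0)$ with $c>0$;
\item a \emph{shaping} \cite{ng}, that is, a change of $(Q,R)$ that adds $x^\T Sx-x_+^\T Sx_+$ to the stage cost for some symmetric $S$.
\end{itemize}
Each operation changes $J$ by at most an additive constant.

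\subsection{Rigidity of Lyapunov Matrix Systems}
In \cite{source}, each task is represented by its covariance recursion. We show that the equilibria of such a recursion determine the plant. Consider a matrix $M=[F\;\,b]$ with one input column $b$. For a symmetric matrix $Z$ of order $d_x+1$ whose leading $d_x\times d_x$ block is $Y$, define:
\[
\cR(Z):=Y-MZM^\T .
\]
The kernel of $\cR$ contains the difference of any two stationary state-input covariances that are generated by the same noise. Define $\cR'$ in the same way from $M'=[F'\;\,b']$.

\begin{lemma}[Stationary Covariances Determine the Plant]\label{lem:key}
Let $\eta\in(0,1/2]$ and $\varepsilon>0$. Suppose that $\norm F,\norm{F'}\le1-\eta$ and $\norm b,\norm{b'}\in[\eta,\eta^{-1}]$. Suppose also that $\norm{\cR'(Z)}\le\varepsilon\norm Z$ on the kernel of $\cR$, and $\norm{\cR(Z)}\le\varepsilon\norm Z$ on the kernel of $\cR'$. Then:
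\[
\min_{s=\pm1}\norm{M-sM'}\le\eta^{-a}\varepsilon .
\]
\end{lemma}

The proof first uses a kernel element of rank at most two to show that $b$ and $b'$ are roughly parallel. This provides a ball of scalar outputs that are minimum phase for both systems. We then compare the systems under the minimum-variance controllers \cite{astrom} of these outputs. No controllability matrix is inverted, which is why the estimate is dimension-free.

\section{Converse Policy Gradient Bounds in Multitask LQR}\label{sec:bounds}

\begin{theorem}[Two-Sided Bounds on Gradient Heterogeneity]\label{thm:main}
Let $d_u\ge2$, let $\cT$ and $\cT'$ be $\kappa$-regular, let $K_0$ be $\kappa$-admissible for both, and let $0<r\le r_\kappa/2$. Then:
\begin{equation}\label{eq:main}
c(\kappa,r)\,\delta\;\le\;g(K_0,r)\;\le\;\kappa^a\delta,
\end{equation}
where $c(\kappa,r)>0$ depends only on $\kappa$ and $r$. If $K_0=K_\star$, the lower bound holds with the constant $\kappa^{-a}r^3$, even when the supremum is restricted to $\operatorname{rank}(K-K_0)\le2$.
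\end{theorem}

For $K_0=K_\star$, the proof reads the kernel of $\cR$ from the Taylor terms of the cost up to order four, and then applies Lemma~\ref{lem:key}. One input direction perturbs the covariance, and a second direction measures the perturbation through its contribution to the cost. Other centers are reached by analytic continuation. Example~\ref{ex:point} shows that the power $r^3$ cannot be improved.

\begin{corollary}[Local Similarity Is Global]\label{cor:global}
Under the assumptions of Theorem~\ref{thm:main}, suppose that $g_{ij}(K)\le\gamma$ whenever $\norm{K-K_0}\le r$. Then:
\[
\min_{s=\pm1}\big\lVert[A\;\,B]-s[A'\;\,B']\big\rVert\le\gamma/c(\kappa,r).
\]
Moreover, for every $\tilde\kappa\ge\kappa$ and every $K$ that is $\tilde\kappa$-admissible for both tasks:
\[
\norm{\nabla J(K)-\nabla J'(K)}\le\tilde\kappa^a\gamma/c(\kappa,r).
\]
\end{corollary}

Both claims follow from the lower bound in \eqref{eq:main} at $K_0$, the second after applying the upper bound at $K$. We next describe exact agreement, for any number of inputs.

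\begin{theorem}[Classification of Tasks with Equal Gradients]\label{thm:exact}
The gradients of two tasks agree on a nonempty open set of common stabilizing gains if and only if $K_\star=K_\star'$ and one of the following holds:
\begin{enumerate}
\item[(i)] $B=B'=0$ and $R\otimes X=R'\otimes X'$.
\item[(ii)] $d_u\ge2$, $B,B'\ne0$, and $\delta=0$.
\item[(iii)] $d_u=1$, $B,B'\ne0$, and, after a possible sign flip of $\cT'$, for all $t\ge0$:
\begin{equation}\label{eq:single}
F^tB=F'^tB',\qquad H\big(F^tX+X(F^t)^\T\big)=H'\big(F'^tX'+X'(F'^t)^\T\big).
\end{equation}
\end{enumerate}
The tasks then have the same stabilizing gains, and their costs differ by a constant. If $d_u=1$ and $(A,B)$ is controllable, the condition is equivalent to $\delta=0$.
\end{theorem}

Part (ii) follows from Theorem~\ref{thm:main}. Part (iii) combines the geometry of the set of stable polynomials \cite{fam} with Runge's theorem. It says that one input sees only the symmetric part of the state autocorrelation $F^tX$.

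One might suspect that gradient gaps matter only to the analysis. Indeed, the tasks of Example~\ref{ex:point} have the same optimum, so either can replace the other when trained alone. This ceases to be true when a further task is present.

\begin{theorem}[Suboptimality Caused by Task Substitution]\label{thm:subst}
Let $d_u\ge2$, let $\cT$ and $\cT'$ be $\kappa$-regular, and let $K_\star$ be $\kappa$-admissible for $\cT'$. There is a task $\cT^\circ$ of the same dimensions such that $J'+J^\circ$ has a minimizer, and every stationary point $K'$ of $J'+J^\circ$ satisfies:
\[
(J+J^\circ)(K')-\min_K\,(J+J^\circ)(K)\ge\kappa^{-a}\delta^2 .
\]
\end{theorem}

The proof constructs $\cT^\circ$ so that the multitask optimum lies at a gain where the gradient gap is large. The order $\delta^2$ matches the usual upper bound. Namely, suppose that $K'$ is $\kappa$-admissible for both tasks and that $\norm{\nabla(J+J^\circ)(K')}_F^2$ is at least $\mu$ times the suboptimality. Then \eqref{eq:main} bounds the suboptimality by $d_u\kappa^{2a}\delta^2/\mu$.

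\begin{remark}[Result Interpretation]
Corollary~\ref{cor:global} applies to any measure that dominates $g_{ij}$. The convergence theorem of \cite{source} requires such a measure to be small on an intersection of sublevel sets. If that set contains a ball as in Theorem~\ref{thm:main}, any uniform bound on the measure there also bounds the distance between the plants up to sign. Closed-loop measures can still improve constants, and they can be small at particular gains. We have not optimized the exponent $a$, and the constant we obtain for a general center $K_0$ is not polynomial in $\kappa$.
\end{remark}

\section{Examples}
\noindent\textbf{Time Reversal.}
Let $d_x=3$, $d_u=1$, $Q=\Sigma_0=I$, $R=1$, and:
\[
A=\begin{bmatrix}0&0&0\\0&0&-1/2\\0&1/2&0\end{bmatrix},\qquad B=\begin{bmatrix}1\\0\\0\end{bmatrix}.
\]
Obtain $\cT'$ by transposing $A$ and keeping all other data. Both tasks have $K_\star=0$, $H=2$, and $X=\diag(1,4/3,4/3)$, and \eqref{eq:single} holds. Their gradients coincide, although $\delta=1$. Replacing $B$ with $(1,\varepsilon,0)^\T$ makes both plants controllable, and $g/\delta\to0$ on a fixed small ball as $\varepsilon\to0$. Thus Theorem~\ref{thm:main} fails for one input, even among controllable tasks.

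\smallskip\noindent\textbf{Pendulum and Unicycle.}
The pendulum tasks of \cite{source} are controllable, and the unit diagonal of their state matrices excludes the sign flip. By Theorem~\ref{thm:exact}, two of them have the same gradient field only if their lengths and masses agree. The unicycle tasks have two inputs and sampling period $dt$. For operating points $(v,\theta)$ and $(v',\theta')$ in the ranges used there, Theorem~\ref{thm:main} gives:
\[
g(K_0,r)\ge c(\kappa,r)\,dt\,\max\big\{|v-v'|,\;2|\sin((\theta-\theta')/2)|\big\}.
\]

\section{Future Work}
It remains open whether $c(\kappa,r)$ can be made polynomial for every center, and whether \eqref{eq:single} has a stable counterpart for one input. Theorem~\ref{thm:main} shows that access to gradients on a ball identifies the plant up to sign. An efficient reconstruction method would be relevant to privacy in federated LQR. Partially observed tasks \cite{lqg} have additional symmetries and call for a separate classification.

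\appendix
\section{Proofs}\label{app}
Unless stated otherwise, $C$ denotes a fixed universal power of $\kappa$ that may change from line to line, and $O(\varepsilon)$ denotes a quantity of norm at most $C\varepsilon$. For regular tasks, $\delta\le C$.

\subsection{Preliminaries}
We use the value-difference identity \cite{fazel}. If $K$ and $K+D$ are stabilizing, subtracting their Lyapunov equations gives:
\begin{equation}\label{eq:diff}
P_{K+D}-P_K=\sum_{t\ge0}(A_{K+D}^t)^\T\Big[\tfrac12(D^\T E_K+E_K^\T D)+D^\T H_KD\Big]A_{K+D}^t .
\end{equation}
Taking $K+D=K_\star$ and completing the square yields:
\begin{equation}\label{eq:dominance}
P_K-P_\star\preceq\tfrac14\sum_{t\ge0}(F^t)^\T E_K^\T H_K^{-1}E_KF^t .
\end{equation}

\begin{lemma}\label{lem:basic}
For a $\kappa$-regular task, the following hold.
\begin{enumerate}
\item[(a)] If $K$ is $\kappa$-admissible, then $\norm K\le\kappa$, and $\norm{A_{K+D}^t}\le\kappa(1-\frac1{4\kappa^2})^t$ for every complex $D$ with $\norm D\le r_\kappa$. On this complex ball, $\nabla J$ extends holomorphically, has norm at most $C$, and is $C$-Lipschitz in both the spectral and the Frobenius norm.
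\item[(b)] Every stabilizing $K$ satisfies $\norm{P_K-P_\star}+\norm{K-K_\star}^2\le C\norm{\nabla J(K)}^2$.
\item[(c)] Every $\kappa$-admissible gain is joined to $K_\star$ by a path of $\kappa$-admissible gains whose length in spectral norm is at most $C$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $K^\T RK\preceq P_K$ and $A_K^\T P_KA_K\preceq(1-\kappa^{-2})P_K$. In the norm induced by $P_K$, the matrix $A_K$ has norm at most $1-1/(2\kappa^2)$, and $BD$ has norm at most $\kappa^2r_\kappa=1/(4\kappa^2)$. Returning to the Euclidean norm costs a factor $\kappa$. The other claims follow by summing the series for $P_K$ and $\Sigma_K$ and telescoping differences of powers.

(b) Use \eqref{eq:dominance}, the bound $\norm{E_K}\le\kappa\norm{\nabla J(K)}$, and the inequality $\Delta^\T H\Delta\preceq P_K-P_\star$ from \eqref{eq:regret}.

(c) Run policy iteration \cite{hewer}, $K_{n+1}=K_n-\frac12H_{K_n}^{-1}E_{K_n}$, and write $P_n=P_{K_n}$. For $K=K_n+s(K_{n+1}-K_n)$ with $s\in[0,1]$:
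\[
A_K^\T P_nA_K+Q+K^\T RK=P_n-\tfrac14s(2-s)E_{K_n}^\T H_{K_n}^{-1}E_{K_n}\preceq P_n .
\]
Hence $K$ is stabilizing and $P_K\preceq P_n$. The gain $K_{n+1}$ minimizes the left-hand side over all gains in the semidefinite order. Comparing it with $K_\star$ gives $P_{n+1}-P_\star\preceq F^\T(P_n-P_\star)F$. Thus $\norm{K_n-K_\star}\le C\norm{F^n}$, and the polygon through the iterates has length at most $C$.
\end{proof}

We also need a fact about scales. Let $U,V,U',V'$ be symmetric with eigenvalues in $[1/C,C]$. Suppose that $(e^\T Ue)(v^\T Vv)=(e^\T U'e)(v^\T V'v)+O(\varepsilon)$ for all unit vectors $e,v$. Fix a unit vector $e_0$ and set $c=e_0^\T U'e_0/e_0^\T Ue_0$. Varying first $v$ and then $e$ gives:
\begin{equation}\label{eq:scale}
V=cV'+O(\varepsilon),\qquad U=U'/c+O(\varepsilon),\qquad 1/C\le c\le C .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:key}}
Here $C$ denotes a universal power of $1/\eta$. Since $\norm M,\norm{M'}\le C$, we may assume that $\varepsilon$ is smaller than any fixed power of $\eta$.

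\smallskip\noindent\emph{Step 1: The input columns are nearly parallel.}
Set $\zeta=\varepsilon^{1/3}$, $h=(I-\zeta F)^{-1}b$, and $y=(\zeta h,1)$. Then:
\[
My=h=b+O(\zeta),\qquad h':=M'y=b'+O(\zeta).
\]
Choose a unit vector $\tilde y=(\tilde x,\tilde u)$ with $M\tilde y=\zeta\tilde x$. This is possible because there are $d_x$ homogeneous equations in $d_x+1$ unknowns. From $b\tilde u=(\zeta I-F)\tilde x$ we get $\norm{\tilde x}\ge1/C$. The matrix $y\odot\tilde y$ lies in the kernel of $\cR$, so:
\begin{equation}\label{eq:ranktwo}
h'\odot M'\tilde y=\zeta\,h\odot\tilde x+O(\varepsilon).
\end{equation}
By \eqref{eq:odot}, $M'\tilde y=O(\zeta)$. Multiply \eqref{eq:ranktwo} on both sides by the orthogonal projector $\Pi$ onto $h'^\perp$. Applying \eqref{eq:odot} again gives $\norm{\Pi h}\norm{\Pi\tilde x}=O(\zeta^2)$. The projector $\Pi'$ onto $b'^\perp$ equals $\Pi+O(\zeta)$. Hence $\Pi'b=O(\zeta)$ or $\Pi'\tilde x=O(\zeta)$.

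Suppose the latter. Then $\tilde x=\sigma b'+O(\zeta)$ with $|\sigma|\ge1/C$. Since $\Pi'F'\tilde x=\Pi'M'\tilde y=O(\zeta)$, we obtain $\Pi'F'b'=O(\zeta)$. The vectors $v_t=F'^tb'$ therefore satisfy:
\[
\Pi'v_0=0,\qquad\norm{\Pi'v_{t+1}}\le(1-\eta)\norm{\Pi'v_t}+C\zeta(1-\eta)^t .
\]
It follows that $W'=\sum_tv_tv_t^\T$ obeys $\Pi'W'\Pi'=O(\zeta^2)$. Now $\diag(W',1)$ lies in the kernel of $\cR'$, so:
\[
bb^\T=W'-FW'F^\T+O(\varepsilon)\preceq W'+C\varepsilon I .
\]
Thus $\Pi'b=O(\zeta)$ in this case too. After replacing $M'$ by $-M'$ if necessary, we have:
\begin{equation}\label{eq:parallel}
b'/\norm{b'}=b/\norm b+O(\zeta).
\end{equation}

\smallskip\noindent\emph{Step 2: Comparison under minimum-variance control.}
For a vector $p$ near $b/\norm b$, define:
\[
\beta=p^\T b,\qquad w=F^\T p/\beta,\qquad \beta'=p^\T b',\qquad w'=F'^\T p/\beta' .
\]
Then $F-bw^\T=(I-bp^\T/\beta)F$. At $p=b/\norm b$, the first factor is an orthogonal projector. The same holds for the primed system at $p=b'/\norm{b'}$. By \eqref{eq:parallel}, there is thus a ball $\mathcal B$ of radius $1/C$ around $b/\norm b$ on which:
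\[
\beta,\beta'\ge\eta/2,\qquad\norm{F-bw^\T},\ \norm{F'-b'w'^\T}\le1-\eta/2 .
\]

Let $S=I-FF^\T$ and $S'=I-F'F'^\T$, both of which dominate $\eta I$. Write $F_v=F-bv^\T$ and $F_v'=F'-b'v^\T$. If $\norm{F_v}\le1-\eta/4$, then $\norm v\le C$, and the solution of $Y_v=F_vY_vF_v^\T+S$ satisfies $\eta I\preceq Y_v\preceq CI$. The matrix:
\[
Z=\begin{bmatrix}I\\-v^\T\end{bmatrix}Y_v\begin{bmatrix}I&-v\end{bmatrix}-\diag(I,0)
\]
has $\cR(Z)=S-S=0$. Hence $\cR'(Z)=O(\varepsilon)$, which reads:
\begin{equation}\label{eq:compare}
F_v'Y_vF_v'^\T-F_vY_vF_v^\T=S-S'+O(\varepsilon).
\end{equation}
Fix $p\in\mathcal B$ and take $v=w$. Since $p^\T F_w=0$, we get $p^\T(S-S')p\ge-C\varepsilon$. Exchanging the two systems and using $w'$ gives the opposite inequality. Therefore:
\begin{equation}\label{eq:noise}
p^\T(S-S')p=O(\varepsilon).
\end{equation}

\smallskip\noindent\emph{Step 3: The linear rate.}
Write $F_w'^\T p=\lambda n$, with $\lambda\ge0$ and $n$ a unit vector. Take $v=w+tn$ with $t=\pm\eta^2/4$. Then $\norm{F_v}\le1-\eta/4$, and:
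\[
F_v^\T p=-t\beta n,\qquad F_v'^\T p=(\lambda-t\beta')n .
\]
Evaluate the quadratic form \eqref{eq:compare} at $p$, use \eqref{eq:noise}, and divide by $n^\T Y_vn\ge\eta$. For both signs of $t$:
\[
(\lambda-t\beta')^2-t^2\beta^2=O(\varepsilon).
\]
Subtracting the two relations gives $\lambda=O(\varepsilon)$. Either one then gives $\beta'=\beta+O(\varepsilon)$. Consequently:
\[
M'^\T p=(\beta'w+\lambda n,\ \beta')=\beta(w,1)+O(\varepsilon)=M^\T p+O(\varepsilon).
\]
This holds on a ball of radius $1/C$, so $M'-M=O(\varepsilon)$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}
Write $\Gamma=\nabla J-\nabla J'$. Sign flips and rescalings of $\cT'$ preserve both $\Gamma$ and $\delta$.

\smallskip\noindent\emph{Step 1: The upper bound.}
By \eqref{eq:delta} and \eqref{eq:scale}, we may flip and rescale $\cT'$ so that each of $A,B,K_\star,H,\Sigma_0$ differs from its primed version by $O(\delta)$. Equations \eqref{eq:regret} and \eqref{eq:grad} express the gradient through these matrices alone. Telescoping the series with Lemma~\ref{lem:basic}(a) gives:
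\begin{equation}\label{eq:upper}
\norm{\Gamma(K_0+D)}\le C\delta\quad\text{for all complex $D$ with }\norm D\le r_\kappa .
\end{equation}
From now on, assume $\delta>0$. In Steps 2--4, we take $K_0=K_\star$.

\smallskip\noindent\emph{Step 2: Taylor coefficients.}
Let $\gamma$ be the supremum defining $g(K_\star,r)$, restricted to perturbations of rank at most two. Fix a real $\Delta$ of rank at most two with $\norm\Delta\le1$. The function $t\mapsto\langle\Gamma(K_\star+t\Delta),\Delta\rangle$ is bounded by $2\gamma$ on $[-r,r]$, and by $C\delta$ on the disc $|t|\le r_\kappa$. For $0<\tau\le r$, Cauchy's estimates show that its cubic Taylor polynomial is bounded by $2\gamma+C\delta\tau^4$ on $[-\tau,\tau]$. Its four coefficients are therefore $O(\varepsilon)$, where:
\[
\varepsilon:=\gamma/\tau^3+\delta\tau .
\]
We will prove that $\delta\le C_1\varepsilon$, with $C_1$ a universal power of $\kappa$ that does not depend on $\tau$. The choice $\tau=r/(2C_1)$ then gives $\delta\le16C_1^4\gamma/r^3$, as claimed. Since $\delta\le C$, we may assume that $\varepsilon$ is smaller than any fixed power of $1/\kappa$.

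The constant coefficient, for $\Delta$ of rank one, gives $\nabla J'(K_\star)=O(\varepsilon)$. Hence $K_\star'=K_\star+O(\varepsilon)$ by Lemma~\ref{lem:basic}(b). By Lemma~\ref{lem:basic}(a) and Cauchy's estimates, moving the expansion point of $J'$ to $K_\star'$ changes the four coefficients by $O(\varepsilon)$. Let $j_k$ and $j_k'$ be the homogeneous Taylor terms of degree $k$ of the two costs at their own optima. We have shown that:
\begin{equation}\label{eq:jets}
|j_k(\Delta)-j_k'(\Delta)|\le C\varepsilon\norm\Delta^k\qquad(k=2,3,4,\ \operatorname{rank}\Delta\le2).
\end{equation}

\smallskip\noindent\emph{Step 3: The covariance response.}
Define the linear maps:
\[
\cL(Y)=\sum_{t\ge0}F^tY(F^t)^\T,\qquad\cU(D)=\cL(BDF^\T+FD^\T B^\T),\qquad\cW(V)=\cL(BVB^\T).
\]
For $K=K_\star+\Delta$, the covariance equation reads $\Sigma_K=X-\cU(\Delta\Sigma_K)+\cW(\Delta\Sigma_K\Delta^\T)$. Expanding it and substituting in \eqref{eq:regret} gives:
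\begin{gather*}
j_2=\tr(H\Delta X\Delta^\T),\qquad j_3=-\tr\big(H\Delta\,\cU(\Delta X)\,\Delta^\T\big),\\
j_4=\tr\Big(H\Delta\big[\cU\big(\Delta\,\cU(\Delta X)\big)+\cW(\Delta X\Delta^\T)\big]\Delta^\T\Big).
\end{gather*}
For the matrices $\Delta$ used below, each trace is taken of a matrix of rank at most two, so it introduces no dimension factor. The vectors $e,\bar e,v,w$ below are unit vectors.

First take $\Delta=ev^\T$ in $j_2$. By \eqref{eq:jets} and \eqref{eq:scale}, we may rescale $\cT'$ so that:
\begin{equation}\label{eq:HX}
H'=H+O(\varepsilon),\qquad X'=X+O(\varepsilon).
\end{equation}
We can then replace $H',X'$ by $H,X$ in $j_3'$ and $j_4'$, with an error $O(\varepsilon)$.

Next, given $e$, choose $\bar e$ with $\bar e^\T He=0$. This is the only use of $d_u\ge2$. For $\Delta=ew^\T+t\bar ev^\T$:
\[
j_3=-(e^\T He)\,w^\T\cU(\Delta X)w-t^2(\bar e^\T H\bar e)\,v^\T\cU(\Delta X)v .
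\]
The first term is affine in $t$. The coefficient of $t^2$ is thus $-(\bar e^\T H\bar e)\,v^\T\cU(ew^\T X)v$. Apply \eqref{eq:jets} for $|t|\le1$ and compare this coefficient for the two tasks. Since $\cU$ has symmetric values and $\norm{X^{-1}}\le\kappa$, we obtain:
\begin{equation}\label{eq:U}
\cU(ew^\T)-\cU'(ew^\T)=O(\varepsilon)\quad\text{for all }e,w .
\end{equation}

Finally, take $\Delta=ev^\T$ in $j_4$. Both arguments of $\cU$ have rank at most one, so the terms containing $\cU$ agree up to $O(\varepsilon)$ by \eqref{eq:U}. The remaining term is $(e^\T He)(v^\T Xv)\,v^\T\cW(ee^\T)v$. Hence:
\begin{equation}\label{eq:W}
\cW(ee^\T)-\cW'(ee^\T)=O(\varepsilon)\quad\text{for all }e .
\end{equation}

\smallskip\noindent\emph{Step 4: Recovery of the plant.}
Choose $e$ with $\norm{Be}=\norm B$, and set $b=Be$ and $b'=B'e$. We have $\norm{\cW(ee^\T)}\ge\norm b^2$ and $\norm{\cW'(ee^\T)}\le C\norm{b'}^2$. Thus \eqref{eq:W} gives $\norm{b'}\ge1/C$. For $Z=\left[\begin{smallmatrix}Y&z\\z^\T&\sigma\end{smallmatrix}\right]$:
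\[
\cL(\cR(Z))=Y-\cU(ez^\T)-\sigma\cW(ee^\T).
\]
By \eqref{eq:U} and \eqref{eq:W}, $\cL(\cR(Z))-\cL'(\cR'(Z))=O(\varepsilon\norm Z)$. The inverse $\cL^{-1}(Y)=Y-FYF^\T$ has norm at most $C$, and so does $\cL'^{-1}$. Both kernel conditions of Lemma~\ref{lem:key} follow, with $C\varepsilon$ in place of $\varepsilon$.

Moreover, $FXF^\T=X-\Sigma_0$, and $F'XF'^\T=X-\Sigma_0'+O(\varepsilon)$ by \eqref{eq:HX}. In the coordinates $X^{-1/2}x$, both closed-loop matrices therefore have norm at most $1-1/C$. This change of coordinates alters the other bounds by a factor $C$. Lemma~\ref{lem:key} now applies. After a sign flip, which preserves $\cU'$ and $\cW'$, it gives:
\[
F'=F+O(\varepsilon),\qquad b'=b+O(\varepsilon).
\]
For any unit $\tilde e$, polarizing \eqref{eq:W} gives $\cW(e\odot\tilde e)=\cW'(e\odot\tilde e)+O(\varepsilon)$. Applying $\cL^{-1}$, we find $b\odot(B-B')\tilde e=O(\varepsilon)$. By \eqref{eq:odot}, $B'=B+O(\varepsilon)$. The identities $A=F+BK_\star$ and $\Sigma_0=X-FXF^\T$, together with \eqref{eq:HX}, now give $\delta=O(\varepsilon)$. This proves the lower bound for $K_0=K_\star$.

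\smallskip\noindent\emph{Step 5: An arbitrary center.}
We propagate smallness from $K_0$ to $K_\star$, and we measure it relative to the bound \eqref{eq:upper}. This way of turning a H\"older estimate into a linear one is familiar from inverse problems \cite{av}. We use the two-constants theorem \cite{ransford} in the following form. Let $\phi$ be holomorphic on $|t|<\rho$, with $|\phi|\le1$ there and $|\phi|\le\nu\le1$ on $[-r,r]$, where $r\le\rho/2$. Then $|\phi|\le\nu^\theta$ on $[-\rho/2,\rho/2]$, where $\theta\in(0,1]$ depends only on $r/\rho$.

Take the path of Lemma~\ref{lem:basic}(c) for $\cT$ from $K_0$ to $K_\star$. Along it, $\norm{\nabla J}\le C$. By Lemma~\ref{lem:basic}(b), there is $\kappa_1\ge\kappa$, depending only on $\kappa$, with this property: a point of the path that stabilizes $\cT'$ and has $\norm\Gamma\le1$ is $\kappa_1$-admissible for $\cT'$. Set $\rho=r_{\kappa_1}$, and decrease $r$ so that $r\le\rho/4$. Choose points $K_0,K_1,\dots,K_m=K_\star$ on the path at consecutive distances at most $\rho/4$, with $m$ depending only on $\kappa$.

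Call $\ell$ \emph{good} if $K_\ell$ is $\kappa_1$-admissible for $\cT'$. The index $0$ is good. At a good index, \eqref{eq:upper} bounds $\norm\Gamma$ by $\Lambda:=C_2\delta$ on the complex ball of radius $\rho$. Here $\Lambda\le C_3$, and $C_2,C_3\ge1$ depend only on $\kappa$. The real ball of radius $r$ at $K_{\ell+1}$ lies within $\rho/2$ of $K_\ell$, so it is stabilizing for both tasks. Apply the two-constants theorem to $\phi(t)=e^\T\Gamma(K_\ell+tD)v/\Lambda$, for real $e,v,D$ of norm one. This gives:
\begin{equation}\label{eq:chain}
g(K_{\ell+1},r)/\Lambda\le\big(g(K_\ell,r)/\Lambda\big)^\theta .
\end{equation}

Let $c_1=\kappa_1^{-a}r^3$ be the constant of Steps 2--4 for $\kappa_1$, and set $\mu=\min\{1/C_3,\,c_1/(2C_2)\}$. Suppose that $g(K_0,r)\le\mu^{\theta^{-m}}\Lambda$. By induction with \eqref{eq:chain}, we have $g(K_\ell,r)\le\mu^{\theta^{\ell-m}}\Lambda\le1$, and $\ell$ is good, for every $\ell\le m$. At $\ell=m$ we obtain $c_1\delta\le g(K_\star,r)\le c_1\delta/2$, a contradiction. Hence \eqref{eq:main} holds with $c(\kappa,r)=C_2\mu^{\theta^{-m}}$.\qed

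\subsection{Proof of Theorem~\ref{thm:exact}}
In this proof, constants may depend on the two tasks. Suppose that the gradients agree on an open set. The costs are rational in $K$, so $J-J'$ is constant on the intersection of the stabilizing sets $\cS$ and $\cS'$. The proof of Lemma~\ref{lem:basic} does not use the lower bound on $\norm B$. Thus $\cS$ is connected by part (c), and $J'$ tends to infinity at the boundary of $\cS'$ by part (a). It follows that $\cS\cap\cS'$ is nonempty, open, and closed in $\cS$. By symmetry, $\cS=\cS'$, and hence $K_\star=K_\star'$.

All gains are stabilizing exactly when $B=0$, since otherwise $\tr(A-BK)$ is unbounded. So $B$ and $B'$ vanish together. If they do, then $K_\star=0$ and $J(K)-J(0)=\tr(RKXK^\T)$, which gives both directions of (i). If they do not and $d_u\ge2$, Theorem~\ref{thm:main} with large $\kappa$ and small $r$ gives both directions of (ii).

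It remains to treat $d_u=1$ and $b:=B\ne0$. Rescale so that $H=H'=1$, and write $K=K_\star+w^\T$. Integrals below are taken over $\zeta=e^{\mathrm i\omega}$ with the uniform probability measure. Parseval's identity and \eqref{eq:regret} give:
\begin{equation}\label{eq:freq}
J(K)-J(K_\star)=\int\frac{w^\T\Phi(\zeta)w}{|1+\xi_w(\zeta)|^2},\qquad\xi_w(\zeta)=\zeta w^\T(I-\zeta F)^{-1}b,
\end{equation}
where:
\[
\Phi(\zeta)=\operatorname{Re}\big[(I-\zeta F)^{-1}\Sigma_0(I-\bar\zeta F^\T)^{-1}\big]=X+\sum_{t\ge1}\big(F^tX+X(F^t)^\T\big)\cos t\omega\succ0 .
\]
Condition \eqref{eq:single} says that $\xi_w=\xi_w'$ for all $w$ and that $\Phi=\Phi'$. It is therefore sufficient. We prove necessity in two steps.

\smallskip\noindent\emph{Step 1: $\xi_w=\xi_w'$ after a sign flip.}
Let $\cV$ be the controllable subspace, of dimension $k\ge1$, and set $\pi_w(\zeta)=\det\big(I-\zeta(F-bw^\T)|_{\cV}\big)$. Then $1+\xi_w=\pi_w/\pi_0$. By pole placement, $w\mapsto\pi_w$ is an affine map onto the real polynomials $\pi$ of degree at most $k$ with $\pi(0)=1$, and its fibers are the translates of $\cV^\perp$. The stabilizing vectors $w$ form the preimage of the bounded set $\Omega_k$ of such polynomials that have no zero in the closed unit disc.

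The directions of the lines contained in $\cS$ thus form $\cV^\perp$. Hence $\cV=\cV'$, and $\pi_w'=\alpha(\pi_w)$ for an affine bijection $\alpha$ that preserves $\Omega_k$. Put $\mathcal I(\pi)=\int|\pi|^{-2}$. By \eqref{eq:freq} with $w\in\cV$, the ratio $\mathcal I(\alpha(\pi))/\mathcal I(\pi)$ is bounded above and away from zero near the boundary of $\Omega_k$.

The closed convex hull of $\Omega_k$ is the simplex with vertices $p_\ell=(1-\zeta)^\ell(1+\zeta)^{k-\ell}$, $0\le\ell\le k$ \cite{fam}. Indeed, the closure of $\Omega_k$ consists of the polynomials without zeros in the open disc, so it contains each $p_\ell$. Conversely, the substitution $z=(1-\zeta)/(1+\zeta)$ turns $\sum c_\ell p_\ell\in\Omega_k$ into a Hurwitz polynomial $\sum c_\ell z^\ell$ with $\sum c_\ell=1$, and its coefficients are positive. So $\alpha$ permutes the vertices. The sign flip acts by $\zeta\mapsto-\zeta$, which is the reversal $\ell\mapsto k-\ell$. We claim that $\alpha$ is the identity or the reversal. This is immediate for $k=1$.

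By the same substitution, the midpoint of $p_\ell$ and $p_m$ lies in the closure of $\Omega_k$ exactly when $|\ell-m|\le2$. Thus $\alpha$ preserves the graph on $\{0,\dots,k\}$ with these edges. For $k\ge3$, only $0$ and $k$ have degree two, and we may assume that they are fixed. For $k\ge4$, the neighbors $1$ and $2$ of $0$ have degrees three and four, so they are fixed too. If $0,\dots,\ell+1$ are fixed, so is $\ell+2$, the only other neighbor of $\ell$. This settles $k\ge4$.

For $k=2,3$, call a boundary point $\pi$ \emph{tame} if there is a segment $\pi_t=\pi+t\chi$, lying in $\Omega_k$ for small $t>0$, along which $\mathcal I(\pi_t)=O(1/t)$. The map $\alpha$ and its inverse preserve tameness. If all zeros of $\pi$ on the circle are simple, the choice $\chi=-\zeta\,d\pi/d\zeta$ multiplies each of them by $1+t+O(t^2)$, so $\pi$ is tame. If $\pi$ has a multiple zero $\zeta_0$ on the circle, then $|\pi_t(\zeta)|=O(t+|\zeta-\zeta_0|^2)$ along every segment. In that case $\mathcal I(\pi_t)$ is at least a multiple of $t^{-3/2}$, so $\pi$ is not tame. For $k=2$, the only tame vertex is $p_1$, which is therefore fixed. For $k=3$, the point $(p_0+p_2)/2=(1+\zeta)(1+\zeta^2)$ is tame and $(p_0+p_1)/2=(1+\zeta)^2$ is not, so $1$ and $2$ cannot be exchanged. The claim follows. After a sign flip, $\pi_w=\pi_w'$ for all $w$, and hence $\xi_w=\xi_w'$.

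\smallskip\noindent\emph{Step 2: $\Phi=\Phi'$.}
The functions $\xi_w$ are exactly those of the form $\zeta q(\zeta)/\pi_0(\zeta)$ with $q$ real and $\deg q<k$. Let $\lambda$ be an eigenvalue of $F|_{\cV}$. According to whether $\lambda$ is real or not, we can achieve:
\[
\xi_w=\frac{\zeta}{1-\lambda\zeta}\qquad\text{or}\qquad\xi_w=\frac{\zeta}{(1-\lambda\zeta)(1-\bar\lambda\zeta)} .
\]
Both functions are injective where $|\lambda\zeta|<1$; for the second, note that $1/\xi_w=1/\zeta-2\operatorname{Re}\lambda+|\lambda|^2\zeta$. Injectivity on a smaller disc persists under small perturbations. Hence there are an open set of vectors $w$ and an open disc $\mathcal D$, containing the closed unit disc, such that $\xi:=\xi_w$ is holomorphic and injective on $\mathcal D$.

Fix such a $w$, and put $\psi=w^\T(\Phi-\Phi')w$. Equation \eqref{eq:freq} at $tw$ gives $\int\psi/|1+t\xi|^2=0$ for small real $t$. Expanding in powers of $t$, we obtain:
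\begin{equation}\label{eq:moments}
\int\psi(\zeta)\,\frac{f(\xi(\zeta))-f(\xi(\bar\zeta))}{\xi(\zeta)-\xi(\bar\zeta)}=0
\end{equation}
for every monomial $f$. By Runge's theorem, every holomorphic function on the simply connected domain $\xi(\mathcal D)$ is a locally uniform limit of polynomials, and the divided differences then converge locally uniformly as well. So \eqref{eq:moments} holds for the function $f$ with $f(\xi(\zeta))=\zeta^n$. This means that the even continuous function:
\[
\psi(\zeta)\,\frac{\zeta-\bar\zeta}{\xi(\zeta)-\xi(\bar\zeta)}
\]
is orthogonal to $\sin(n\omega)/\sin\omega$ for all $n\ge1$. These functions span the polynomials in $\cos\omega$, so the displayed function is zero. Its second factor never vanishes, and thus $\psi=0$. Since $w$ ranges over an open set, $\Phi=\Phi'$.

Finally, suppose that $(A,B)$ is controllable. The first identity in \eqref{eq:single} gives $B=B'$ and $F=F'$, hence $A=A'$. The second, at $t=0$, gives $HX=H'X'$, hence $H\Sigma_0=H'\Sigma_0'$. So $\delta=0$. The converse follows from \eqref{eq:regret}.\qed

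\subsection{Proof of Theorem~\ref{thm:subst}}
By Theorem~\ref{thm:main}, there is $\hat K=K_\star+\Delta$, with $\operatorname{rank}\Delta\le2$ and $\norm\Delta\le r_\kappa/4$, such that:
\[
\norm{\nabla J(\hat K)-\nabla J'(\hat K)}\ge\delta/C .
\]
Put $G=\nabla J(\hat K)$. The rank bound, \eqref{eq:regret}, and \eqref{eq:grad} give $J(\hat K)-J(K_\star)\le C$ and $\norm G_F\le C$. For $\lambda\ge1$ and $p>0$, define $\cT^\circ$ by:
\[
B^\circ=\frac{(2\lambda\hat K+G)^\T}{p},\quad A^\circ=\tfrac12I+B^\circ\hat K,\quad Q^\circ=\tfrac34pI-\lambda\hat K^\T\hat K,\quad R^\circ=\lambda I,\quad\Sigma_0^\circ=\tfrac34I .
\]
Take $p=C\lambda$ large enough that $\norm{B^\circ}\le1$ and $Q^\circ\succeq\frac p2I$. At $\hat K$, this task has closed loop $\frac12I$, value matrix $pI$, covariance $I$, and gradient $-G$. Until $\lambda$ is fixed, the constants below do not depend on it.

Let $e(D)=(J+J^\circ)(\hat K+D)-(J+J^\circ)(\hat K)$. We claim that, for $\lambda$ equal to a large universal power of $\kappa$:
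\begin{equation}\label{eq:growth}
e(D)\ge\min\{1,\norm D_F^2\}\quad\text{for all }D .
\end{equation}
Since $\frac p2I\preceq Q^\circ\preceq P_\star^\circ\preceq pI$, we have $\norm{(F^\circ)^t}^2\le2^{1-t}$, and so $\norm{X^\circ}\le3$. From \eqref{eq:dominance} and \eqref{eq:regret}:
\[
J^\circ(\hat K)-J^\circ(K_\star^\circ)\le\frac{3\norm G_F^2}{4\lambda},\qquad J^\circ(K)-J^\circ(K_\star^\circ)\ge\tfrac34\lambda\norm{K-K_\star^\circ}_F^2 .
\]
Suppose that $e(D)\le1$. Then $J^\circ(\hat K+D)-J^\circ(K_\star^\circ)\le C$, and the two estimates give $\norm D_F\le C/\sqrt\lambda$. This is at most $r_\kappa/4$ for large $\lambda$. In that case the covariance of $\cT^\circ$ at $\hat K+D$ dominates $\frac34I$ and differs from $I$ by at most $C\norm D_F$ in Frobenius norm. Identity \eqref{eq:diff} and Lemma~\ref{lem:basic}(a) therefore yield:
\begin{align*}
J^\circ(\hat K+D)-J^\circ(\hat K)&\ge-\langle G,D\rangle+(\tfrac34\lambda-C)\norm D_F^2,\\
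J(\hat K+D)-J(\hat K)&\ge\langle G,D\rangle-C\norm D_F^2 .
\end{align*}
Adding these inequalities and fixing $\lambda$ large enough proves \eqref{eq:growth}. In particular, $\hat K$ minimizes $J+J^\circ$.

The function $J'+J^\circ$ is finite at $\hat K$ and has compact sublevel sets, so it has a minimizer. Its gradient at $\hat K$ equals $\nabla J'(\hat K)-\nabla J(\hat K)$, whose norm is at least $\delta/C$. This gradient is $C$-Lipschitz within distance $r_\kappa/4$ of $\hat K$. Every stationary point $K'$ thus satisfies $\norm{K'-\hat K}\ge\min\{r_\kappa/4,\delta/C\}$. Since $\delta\le C$, inequality \eqref{eq:growth} gives $e(K'-\hat K)\ge\delta^2/C$.\qed

\end{document}
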